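# When Self-Rewarding Settles: A Zero–One Law for the Answers of Iteratively Aligned Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for iterated self-rewarding say that the final model is confident in its own most likely response. We ask whether that response ever stops changing. We answer this for linear softmax models in which each round's DPO-style loss is driven to zero by gradient descent from the current model. For regular prompt distributions in dimension $d\ge4$ and nondecreasing batch sizes $n_t$, the policy condition number always tends to its optimal value $1$. The answers, however, obey a zero–one law: they settle if and only if $\sum_{t\ge1}n_t^{-2}t^{-3/d}<\infty$. The series diverges for every fixed batch size. When it diverges, the model returns infinitely often, with confidence tending to one, to every response that the class can rank strictly first. For isotropic prompts and a fixed batch size, agreement with the initial model decays to chance at the exact rate $T^{-1/(3+6\beta)}$, where $\beta$ is the regularization parameter. A uniform margin does not ensure settling either: three prompts can cycle forever even if the batch size doubles in every round.

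## 1 Introduction

Self-Rewarding Language Models (SRLMs) generate responses, score them, train on the scores, and repeat (Yuan et al., 2024). When the score is the model's own log-likelihood, the purpose of training is *sharpening*: moving probability onto the response that the base model already ranks first (Huang et al., 2025). No outside information enters the loop, so its value depends on preserving what the base model knew.

Fu et al. (2026) study many rounds of this procedure. They track a policy condition number $\kappa_t$ and bound the probability that the final model $\pi_T$ puts too little mass on its most likely response $y_T^*(x)$. The influence of the initialization on their bound vanishes with $T$, which they interpret as stabilization.

The target $y_T^*(x)$ in this guarantee moves with $T$. A model could meet the guarantee in every round while repeatedly changing its mind. This suggests a question: **as a self-rewarding model becomes certain of its answers, do the answers converge?**

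There are good reasons to expect that they do. The population update only lowers the temperature, and the regression targets are noiseless. In $d$ dimensions, $d$ linearly independent comparisons determine the update exactly. However, a confident model usually draws the same response twice, and such a comparison is empty. Growing confidence thus removes the data that kept the answers in place. Our contributions determine when this effect prevails.

- **Limitations of Confidence and Margin.** On an instance with three prompts, an arbitrarily large margin holds in every round and $\kappa_t\to1$, yet every answer changes infinitely often (Theorem 4.1).
- **A Zero–One Law.** For regular prompt distributions, one explicit series decides whether the answers settle. The critical batch growth is $n_t\asymp t^{(d-3)/(2d)}$ (Theorem 5.3).
- **The Memory Horizon.** With a large fixed batch size $n$, the initial answers survive for order $n^{2d/(d-3)}$ rounds and no longer (Theorem 5.4 and Corollary 5.7).
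- **The Exact Rate of Forgetting.** For isotropic prompts, agreement with the initial model decays with exponent $1/(3+6\beta)$, whatever the fixed batch size or the number of responses (Theorem 6.2).

## 2 Related Work

We first discuss the theory of self-rewarding, and then known mechanisms for forgetting and instability.

**Theory of Self-Rewarding.** Huang et al. (2025) measure success against the mode of a fixed base model. Fu et al. (2026) refresh the reward in every round and measure success against the current mode. We use their reward, loss and linear softmax parameterization. He et al. (2026) argue that intrinsic rewards sharpen the initial distribution, and observe empirically that performance first rises and then falls. These analyses do not decide whether the finite-sample iteration has limiting answers.

**Forgetting and Instability in Self-Training.** The closest mechanism is that of Wu et al. (2026). They refit a linear regression on its own predictions, so that the estimate is repeatedly projected and the signal decays geometrically. Their covariates do not depend on the model, and their ridgeless iteration is stationary once the sample size reaches the dimension. Ding (2026) gives a mean-field account of collapse under majority-vote rewards, through an instability that operates while the model is still uncertain. Chen et al. (2026) show that iterated preference optimization can cycle when the preferences contain a Condorcet cycle.

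The phenomenon studied here occurs with transitive rewards, arbitrarily confident models, and arbitrarily many more samples than parameters. To our knowledge, Theorem 5.3 is the first necessary and sufficient condition for the answers of a self-rewarding iteration to converge.

## 3 Preliminaries

This section defines the iteration and puts it in closed form.

**Notations and Setup.** Prompts are drawn from $\mu$, and the response set $\mathcal Y$ is finite with $|\mathcal Y|\ge2$. Given features $\varphi(x,y)\in\mathbb R^d$ of norm at most $1$, the policies are
$$\pi_\theta(y\mid x)\propto\exp\langle\theta,\varphi(x,y)\rangle,\qquad\theta\in\mathbb R^d.$$
Training starts from a fixed $\theta_0\ne0$. We write $\pi_t=\pi_{\theta_t}$, $R_t=\|\theta_t\|$ and $u_t=\theta_t/R_t$. The *answer* to $x$ and the *policy condition number* are
$$y_t^*(x)=\arg\max_y\pi_t(y\mid x),\qquad\kappa_t=\mathbb E_{x\sim\mu}\big[1/\pi_t(y_t^*(x)\mid x)\big],$$
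with ties broken in a fixed order. An answer *settles* if it is eventually constant in $t$.

**Self-Reward and Data Generation.** Round $t$ draws $n_t\ge1$ independent triples, with $x_i\sim\mu$ and with $y_i,y_i'$ drawn independently from $\pi_t(\cdot\mid x_i)$. The schedule $(n_t)$ is deterministic. The reward is $r_t=\log\pi_t$.

**Model Update via DPO.** Fix $\beta>0$. The square loss of Fu et al. (2026, Eq. 3), which follows Gao et al. (2024) and Huang et al. (2025), regresses differences of $\beta\log(\pi_\theta/\pi_t)$ on differences of $r_t$. With $v_i=\varphi(x_i,y_i)-\varphi(x_i,y_i')$, it is
$$\mathcal L_t(\theta)=\frac1{n_t}\sum_{i=1}^{n_t}\big(\beta\langle\theta-\theta_t,v_i\rangle-\langle\theta_t,v_i\rangle\big)^2 .$$
Let $P_t$ be the orthogonal projection onto the span of the $v_i$. The loss vanishes exactly when $P_t(\theta-\theta_t)=\beta^{-1}P_t\theta_t$, so the minimizer need not be unique. Gradient descent started at $\theta_t$ moves only within that span. With a small enough step size it converges to
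$$\theta_{t+1}=\theta_t+\beta^{-1}P_t\theta_t.\tag{1}$$

We study (1) throughout. We impose no bound on $\|\theta\|$, so the population target $(1+\beta^{-1})\theta_t$ is realizable in every round. Up to round $T$, any radius $B\ge(1+\beta^{-1})^TR_0$ gives the same iterates.

**Informative Pairs.** Call a triple *informative* if $y_i\ne y_i'$, and let $p_t$ be the probability of this event. A distribution $\pi$ with largest mass $\pi^*$ satisfies $1-\pi^*\le1-\sum_y\pi(y)^2\le2(1-\pi^*)$. Since $\pi^*\ge1/|\mathcal Y|$,
$$p_t/2\ \le\ \kappa_t-1\ \le\ |\mathcal Y|\,p_t.\tag{2}$$
Thus $\kappa_t-1$ is, up to constants, the usable fraction of the batch.

## 4 Fundamental Limitations of Confidence and Margin

Fu et al. (2026) quantify stability by three things: the condition number, a lower bound on confidence, and a margin that holds for all prompts and rounds. We first show that these together do not make the answers settle.

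Let $\mu$ be uniform on three prompts $x_0,x_1,x_2$, let $\mathcal Y=\{+,-\}$, and let
$$\varphi(x_j,\pm)=\pm\tfrac12\big(\cos\tfrac{j\pi}3,\ \sin\tfrac{j\pi}3\big).$$

**Theorem 4.1 (Cycling Under a Uniform Margin).** *Let $\beta\le1/13$, $\gamma>0$ and $\rho\in(0,1)$, and suppose $n_{t+1}\le2n_t$ for all $t$. There is a $\theta_0$ such that, with probability at least $1-\rho$:*

1. *for every round and prompt, the log-probabilities of the two responses differ by at least $\gamma$;*
2. *$\kappa_t\le1+e^{-\gamma}$ for all $t$, and $\kappa_t\to1$;*
3. *each of the three answers changes infinitely often.*

**Remark 4.2.** Informative pairs come almost entirely from the prompt with the smallest margin. Sharpening that prompt rotates the shared parameter by $60^\circ$, which reverses the answer to another prompt. A different prompt now has the smallest margin, and the process repeats. Every update attains zero loss, and small $\beta$ is the regime considered by Fu et al. (2026).

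## 5 A Zero–One Law for Iterative Self-Rewarding

Theorem 4.1 uses a specially chosen instance. We now give a complete answer for a class of continuous prompt distributions, from every initialization and for every $\beta$. Write $\Phi(x)=(\varphi(x,y))_{y\in\mathcal Y}$ for the feature configuration of a prompt. An orthogonal matrix acts on a configuration by acting on each feature.

**Assumption 5.1 (Regular Prompts).** The dimension is $d\ge4$, and the following hold.

- *Separation.* For some $\ell>0$ and every prompt, the features of distinct responses are at distance at least $\ell$. Each is also at distance at least $\ell$ from the line through any two others.
- *Spread.* The law of $\Phi(x)$ is $h\,d\nu$, where $\nu$ is an orthogonally invariant law on such configurations and $\log h$ is Lipschitz.

The geometry of the responses within a prompt is otherwise arbitrary, and $h$ need not have any symmetry. For unit-norm features, the second separation condition follows from the first after decreasing $\ell$.

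**Definition 5.2 (Forgetting Clock).** For $T\in\mathbb N\cup\{\infty\}$, let
$$W_T=\sum_{0\le t<T}\frac1{n_t^2\,(t+1)^{3/d}}.$$

Below, positive constants $c,C$ may depend on the objects in Assumption 5.1, on $\beta$ and $R_0$, and on any subscript. They do not depend on time or on the schedule.

**Theorem 5.3 (Zero–One Law).** *Suppose Assumption 5.1 holds and $(n_t)$ is nondecreasing.*

1. *For every such schedule, $\kappa_t\to1$ almost surely, and $\mathbb E\kappa_T\le1+CT^{-1/3}$.*
2. *If $W_\infty<\infty$, then almost surely $u_t$ converges and the answer to $\mu$-almost every prompt settles.*
3. *If $W_\infty=\infty$, then almost surely every unit vector is a limit point of $(u_t)$ and no answer settles. Moreover,*
$$\limsup_{t\to\infty}\pi_t(y\mid x)=1$$
*for every prompt $x$ and every $y$ whose feature is a vertex of the convex hull of $\Phi(x)$. For unit-norm features, this is every response.*

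The same clock governs finite horizons.

**Theorem 5.4 (Finite-Horizon Guarantees).** *Under the conditions of Theorem 5.3, for every $T\ge1$,*
$$\mathbb E\,\mathbb P_{x\sim\mu}\big[y_t^*(x)\ne y_0^*(x)\text{ for some }t\le T\big]\le C\big(W_T+n_0^{-1/d}\big)^{1/2}.\tag{3}$$
*For every nonempty open subset $U$ of the unit sphere,*
$$\mathbb P\big[u_t\notin U\text{ for all }t\le T\big]\le C_U\,W_T^{-c_U}.\tag{4}$$

**Remark 5.5 (Why Confidence Does Not Imply Settling).** Markov's inequality gives
$$\mathbb P_{x\sim\mu}\big[\pi_T(y_T^*(x)\mid x)\le1-\delta\big]\le(\kappa_T-1)/\delta.$$
The failure probability studied by Fu et al. (2026) therefore tends to zero on both sides of the zero–one law. It cannot distinguish a model whose answers converge from one that keeps asserting every available answer.

**Remark 5.6 (Proof Sketch for Theorem 5.3).** Informative pairs come from prompts within about $1/R_t$ of a decision boundary, so a batch contains about $n_t/R_t$ of them. Once this number is small, two kinds of rounds matter.

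*Step 1. Rounds with one informative pair.* These have probability about $n_t/R_t$ and turn $u_t$ by about $1/R_t$. They contribute angular variance $n_t/R_t^3$ per round.

*Step 2. Rounds with at least $d$ informative pairs.* When $n_t\ge d$, these have probability about $(n_t/R_t)^d$. They multiply the norm by $1+\beta^{-1}$ without turning $u_t$. On their own they would keep $R_t$ near $n_tt^{1/d}$. Substituting this value into Step 1 gives the terms of $W_T$.

*Step 3. Controlling the rest.* Appendix C shows that rounds of intermediate rank have a summable effect. It also shows that the drift caused by $h$ is at most of the order of the variance, so it cannot trap the direction.

**Corollary 5.7 (Critical Batch Growth and Memory Horizon).** *Suppose Assumption 5.1 holds.*

1. *For $n_t=\lceil(t+1)^q\rceil$ with $q\ge0$, the answers settle if and only if $q>\frac{d-3}{2d}$.*
2. *Let $n_t\equiv n$, let $n\to\infty$, and put $T_n=n^{2d/(d-3)}$. If $T/T_n\to0$, the expected fraction of prompts whose answer changes by round $T$ tends to zero. If $T/T_n\to\infty$, then with probability tending to one there is a round $t\le T$ in which, on $99\%$ of prompts, the answer is the response that $\pi_0$ ranks last.*

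**Remark 5.8.** Batches of size $\lceil\sqrt{t+1}\,\rceil$ suffice in every dimension $d\ge4$, and no smaller exponent does. The mechanism also suggests a cheaper remedy. If $d$ pairs with linearly independent feature differences are kept in every batch and rescored, then $P_t=I$ and no answer changes.

## 6 Application to Isotropic Prompts: The Exact Rate of Forgetting

When $h\equiv1$, the loss of the initial answers can be computed precisely.

**Definition 6.1 (Agreement).** Let $\mathrm{Agr}(s,t)=\mathbb E\,\mathbb P_{x\sim\mu}[y_s^*(x)=y_t^*(x)]$. The *chance level* $c_0$ is the expected agreement between $\pi_0$ and a model whose direction is uniformly random. For two responses, $c_0=1/2$.

**Theorem 6.2 (Forgetting Exponent).** *Suppose Assumption 5.1 holds with $h\equiv1$, and $n_t\equiv n$.*

1. *Almost surely, $R_T^3/T$ converges to a positive constant, and $\kappa_T-1=\Theta(T^{-1/3})$.*
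2. *There is a constant $C_*\in(0,\infty)$ such that*
$$\mathrm{Agr}(0,T)=c_0+(C_*+o(1))\,T^{-\frac1{3+6\beta}}.$$
3. *There are weights $c_j\ge0$, depending only on $\nu$, with $c_1>0$ and $\sum_{j\ge0}c_j=1$, such that for every $r>1$,*
$$\lim_{T\to\infty}\mathrm{Agr}(T,\lceil rT\rceil)=\sum_{j\ge0}c_j\,r^{-\frac{j(j+d-2)}{(d-1)(3+6\beta)}}<1.$$

**Remark 6.3.** By part 3, doubling the length of training changes a fixed positive fraction of the answers on average, however long the model has already trained. The numbers $j(j+d-2)$ are the eigenvalues of the spherical Laplacian, so this is the agreement curve of a Brownian motion on the sphere run for time proportional to $\log r$. A larger batch delays forgetting but leaves its exponent unchanged. Stronger regularization lowers the exponent but never makes it zero.

## 7 Conclusion

For linear softmax models, iterated self-rewarding can make a model certain without making its answers converge. The condition number measures both the remaining uncertainty and the usable fraction of the data, so improving it leaves later rounds underdetermined. For regular prompts, the series $\sum_tn_t^{-2}t^{-3/d}$ decides exactly whether growing batches compensate. A guarantee that self-rewarding preserves knowledge must therefore compare answers across rounds.

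# Appendix

## Overview

- **Appendix A** discusses further related work and the origin of the techniques.
- **Appendix B** states the limitations.
- **Appendix C** proves Theorems 5.3 and 5.4 and Corollary 5.7.
- **Appendix D** proves Theorem 4.1.
- **Appendix E** proves Theorem 6.2.

## A Additional Related Work

**Recursive Training.** When a parametric model is refitted to its own samples, estimation errors accumulate like a random walk. Controlling them calls for superlinear sample growth (Shumailov et al., 2024; Xu et al., 2025) or for keeping old data (Gerstgrasser et al., 2024). Remark 5.8 is an instance of the second idea. Our errors come from rank deficiency, which leads to a different, sublinear threshold. The projection form of warm-started least squares is standard in continual learning (Evron et al., 2022).

**One-Third Scaling.** Liu et al. (2026) and Kühn et al. (2026) obtain the exponent $1/3$ in supervised softmax training, and the latter trace it to thin layers around the decision boundaries. The same layers produce the growth of $R_T$ in Theorem 6.2. In their setting, a fixed teacher anchors the direction.

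**Probabilistic Tools.** Georgiou et al. (2018) study zero-drift walks whose direction becomes a time-changed diffusion on the sphere. We use the Lyapunov method common in that area (Menshikov et al., 2016), with the exponential test function familiar from Hopf's maximum principle. The divergence argument in Lemma C.5 is in the spirit of Jeulin's lemma, and the tail bound in Section C.6 is Khasminskii's argument.

## B Limitation

The results concern fixed features, an unconstrained parameter, and the minimizer selected by gradient descent. The selection matters: $(1+\beta^{-1})\theta_t$ also minimizes the loss and never changes an answer. The zero–one law does not cover $d\le3$ or discrete prompt distributions, and the exact exponent is proved only under isotropy.

We do not track the dependence of constants on $d$ or $|\mathcal Y|$. The time scales can be long. In Theorem 4.1, the number of samples between successive changes grows doubly exponentially. We make no claim about a few rounds of Transformer training.

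## C Proof of Theorems 5.3 and 5.4: The Zero–One Law

We first describe one informative pair, then one round, and finally sum over rounds.

**Notation.** Put $\eta=1/\beta$ and $\zeta=2\eta+\eta^2$. Let $\sigma$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^d$. The expectation $\mathbb E_t$ conditions on all rounds before round $t$.

For a single round we drop the index and write $\theta=Ru$. Set $Z=\|Pu\|^2$. Then $Pu=Zu+b$ with $b\perp u$ and $\|b\|^2=Z(1-Z)$. By (1), the next norm and direction satisfy
$$R'^2=R^2(1+\zeta Z),\qquad u'=\frac{(1+\eta Z)u+\eta b}{\sqrt{1+\zeta Z}}.\tag{5}$$
In particular $R\le R'\le(1+\eta)R$, so $R\ge R_0$ throughout. With $\Delta=u'-u$ and any fixed $q\ne0$,
$$\|\Delta\|\le2\eta\sqrt Z,\qquad\langle\Delta,u\rangle=-\tfrac12\|\Delta\|^2,\qquad|R'^q-R^q|\asymp R^qZ.\tag{6}$$

We parametrize $e\in\mathbb S$ as $e=su+\sqrt{1-s^2}\,\omega$, where $\omega\perp u$ is a unit vector, and put $z=Rs$. Under $\sigma$, the vector $\omega$ is uniform and independent of $s$, and $s$ has density proportional to $(1-s^2)^{(d-3)/2}$. Since configurations are bounded, $h$ is Lipschitz and $c\le h\le C$.

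### C.1 The Law of an Informative Pair

For one triple, consider the law of $e=v/\|v\|$ restricted to the event $y\ne y'$. Its total mass is $p$.

**Lemma C.1.** *This law has a density $m$ with respect to $\sigma$, with the following properties.*

1. *$m(e)\le Ce^{-\ell|z|}$ everywhere, and $m(e)\ge c$ when $|z|\le1$. In particular, $p\asymp1/R$.*
2. *There is a function $H_u(z,\omega)$, even in $z$ and independent of $R$, such that*
$$|m(e)-H_u(z,\omega)|\le CR^{-1}e^{-\ell|z|/2}.$$
*If $h\equiv1$, then $H_u(z,\omega)$ depends only on $z$.*

*Proof.* Write $\varphi_y$ for the features in $\Phi$. Fix $y\ne y'$ and let $v=\varphi_y-\varphi_{y'}$. Define $\nu_e^{yy'}$ by drawing $\Phi\sim\nu$ and applying a uniformly random orthogonal map that sends $v/\|v\|$ to $e$. Then $\nu=\int\nu_e^{yy'}d\sigma(e)$, and an orthogonal map $O$ carries $\nu_e^{yy'}$ to $\nu_{Oe}^{yy'}$. Hence
$$m(e)=\sum_{y\ne y'}\int h\,\pi_\theta(y)\pi_\theta(y')\,d\nu_e^{yy'}.$$
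The upper bound follows from $\pi_\theta(y)\pi_\theta(y')\le e^{-|\langle\theta,v\rangle|}\le e^{-\ell|z|}$.

*Step 1: The lower bound.* Put $\bar u=\sqrt{1-s^2}\,u-s\omega$. Then $\bar u\perp e$ and $\theta=ze+R\sqrt{1-s^2}\,\bar u$. Let $I(\Phi,\bar u)$ indicate that $y$ maximizes $\langle\bar u,\varphi_\cdot\rangle$, in which case $y'$ does too. If $I=1$ and $|z|\le1$, both responses have probability at least $e^{-2}/|\mathcal Y|$.

By invariance, $\sum_{y\ne y'}\int I\,d\nu_e^{yy'}$ is the same for all orthonormal pairs $(e,\bar u)$. Averaging over these pairs shows that it is positive. Indeed, the convex hull of every configuration has an edge, and the normal cone of an edge has nonempty interior in the hyperplane orthogonal to it. This proves the lower bound on $m$. Integrating both bounds gives $p\asymp1/R$.

*Step 2: Removing the other responses.* Let $\varsigma(z)=e^z/(1+e^z)^2$, an even function, and define
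$$H_u(z,\omega)=\sum_{y\ne y'}\int h(\Phi)\,\varsigma(z\|v\|)\,I(\Phi,u)\,d\nu_\omega^{yy'}.$$
If $|s|>1/2$, then $|z|>R/2$, and part 2 follows because both $m$ and $H_u$ are at most $Ce^{-\ell|z|}$. So assume $|s|\le1/2$.

Under $\nu_e^{yy'}$ we have $\pi_\theta(y)\pi_\theta(y')=\varsigma(z\|v\|)Q^2$, where $Q=\pi_\theta(y)+\pi_\theta(y')$. Let
$$D=\min_{y''\notin\{y,y'\}}|\langle\bar u,\varphi_{y''}-\varphi_y\rangle|,$$
with $D=\infty$ if there are only two responses. Then
$$|Q-I(\Phi,\bar u)|\le\min\{1,\ |\mathcal Y|e^{2|z|-RD/2}\}.$$
To see this, note that if $I=1$, every other logit lies below that of $y$ by at least $RD/2-2|z|$. If $I=0$, some logit lies above those of $y$ and $y'$ by at least this amount.

The component of $\varphi_{y''}-\varphi_y$ in $e^\perp$ has length at least $\ell$ and a rotation-invariant law. Since $\dim e^\perp\ge3$, its coordinate along $\bar u$ has a bounded density. Thus $\nu_e^{yy'}(D\le r)\le Cr$, and integration gives
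$$\int|Q^2-I|\,d\nu_e^{yy'}\le C(1+|z|)/R.$$
Replacing $Q^2$ by $I$ therefore changes $m(e)$ by at most $C(1+|z|)e^{-\ell|z|}/R$.

*Step 3: Rotating to the boundary.* The planar rotation $O$ taking $(\omega,u)$ to $(e,\bar u)$ is within $2|s|$ of the identity in operator norm. After a change of variables by $O$, the expression from Step 2 becomes $H_u(z,\omega)$ with $h(O\Phi)$ in place of $h(\Phi)$. As $h$ is Lipschitz, the difference is at most $C|z|e^{-\ell|z|}/R$. This proves part 2, whose last assertion follows from invariance. ∎

### C.2 The Effect of One Round

Several vectors that are each nearly orthogonal to $u$ can span a space close to $u$. The next lemma bounds the probability of this.

**Lemma C.2.** *Let $1\le k<d$. Fix $s_1,\dots,s_k\in[-1,1]$ and put $\Sigma=\sum_i|s_i|$. Let $e_i=s_iu+\sqrt{1-s_i^2}\,\omega_i$ with independent uniform $\omega_i$, and let $P$ project onto their span. Then $\mathbb EZ\le C_q\Sigma^q$ for $0<q<\min\{2,d-k\}$.*

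*Proof.* We show that $\mathbb P[\sqrt Z>r]\le C(\Sigma/r)^{d-k}$ for $r\in(0,1]$. Integrating this tail and using $Z\le Z^{q/2}$ then proves the lemma. We may assume $0<\Sigma\le1/2$.

Suppose $\sqrt Z>r$, and write $Pu/\|Pu\|=\sum_i\alpha_ie_i$. Taking the inner product with $u$ gives $\sum_i\alpha_is_i>r$, so $|\alpha_j|>r/\Sigma$ for some $j$. Projecting onto $u^\perp$ gives
$$\Big\|\sum_i\alpha_i\sqrt{1-s_i^2}\,\omega_i\Big\|\le1.$$
Hence $\omega_j$ lies within $2\Sigma/r$ of the span of the other $\omega_i$. That span has codimension at least $d-k$ in $u^\perp$, so for each fixed $j$ this event has probability at most $C(\Sigma/r)^{d-k}$. A union bound finishes the proof. ∎

For a round with batch size $n$, let $K\sim\mathrm{Bin}(n,p)$ count the informative triples. Define
$$\lambda=\min\{1,n/R\},\qquad a=\lambda R^{-2},\qquad g=a+\lambda^d,$$
$$\chi=\min\{1,R/n\},\qquad a^\circ=a\,\mathbb I\{n\le R\},\qquad\varepsilon=\chi R^{-1/d}g.$$
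The next lemma identifies $g$ as the growth rate of the norm and $a^\circ$ as the angular variance, up to an error $\varepsilon$.

**Lemma C.3 (One-Round Estimates).** *Uniformly in $n\ge1$ and $R\ge R_0$:*

1. *$\mathbb E[Z^{3/2};K=1]+\mathbb E[Z;2\le K<d]\le C\varepsilon$, and $\mathbb P[K\ge d]\le C\lambda^d$.*
2. *$\|\mathbb E\Delta\|+\mathbb E\|\Delta\|^2\le C(a^\circ+\varepsilon)$, and $\mathbb E\|\Delta\|^3\le C\varepsilon$.*
3. *$\mathbb E\langle\Delta,\xi\rangle^2\ge ca^\circ$ for every unit vector $\xi\perp u$.*
4. *$\mathbb EZ\asymp g$.*

*Proof.* If $K=0$, then $P=0$. If $K\ge d$, then $P$ is the identity almost surely, because the informative directions have a density. In both cases $\Delta=0$. Also $\mathbb P[K\ge d]\le\min\{1,(np)^d\}\le C\lambda^d$.

For $1\le k<d$ and a symmetric function $F$ of the informative directions,
$$\mathbb E[F;K=k]=B_kR^k\int F\prod_{i=1}^km(e_i)\,d\sigma^k,\qquad B_k=\binom nk(1-p)^{n-k}R^{-k}.$$
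Since $p\asymp1/R$ and $p\le1-1/|\mathcal Y|$, we have
$$B_k\le C(n/R)^ke^{-cn/R}\le C\chi\lambda^k,$$
and $B_1\ge c\lambda$ when $n\le R$. Define
$$[F]_k=R^k\int F\prod_{i=1}^ke^{-\ell R|s_i|/2}\,d\sigma^k.$$
Then $\mathbb E[F;K=k]\le CB_k[F]_k$ for $F\ge0$, and $[\Sigma^q]_k\le C_qR^{-q}$.

*Step 1: Moments.* For $k=1$ we have $Z=s_1^2$, so
$$B_1([Z]_1+R^{-2})\le C\chi a\le C(a^\circ+\varepsilon),\qquad B_1[Z^{3/2}]_1\le C\chi a/R\le C\varepsilon.\tag{7}$$
Here we used that $n>R$ implies $g\ge1$, and hence $\chi a=\chi R^{-2}\le C\varepsilon$.

For $2\le k<d$, take $q=\frac{2(d-k)}{d-1}+\frac1d$. Since $d\ge4$, we have $q<\min\{2,d-k\}$. Lemma C.2 gives
$$B_k([Z]_k+R^{-2})\le C\chi\lambda^kR^{-q}=C\chi R^{-1/d}\,a^{\frac{d-k}{d-1}}(\lambda^d)^{\frac{k-1}{d-1}}\le C\varepsilon.\tag{8}$$
Together with (6), these bounds prove part 1, the moment bounds in part 2, and the upper bound in part 4.

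*Step 2: Drift.* By (6), it remains to bound the mean of the tangential part $\Delta^\perp=\eta b/\sqrt{1+\zeta Z}$. Reflect every $e_i$ across $u^\perp$. This changes $s_i$ to $-s_i$, preserves $\sigma$, and changes $Pu=Zu+b$ to $Zu-b$. It therefore reverses $\Delta^\perp$.

By Lemma C.1, the reflection changes $\prod_im(e_i)$ by at most $CR^{-1}\prod_ie^{-\ell R|s_i|/2}$. Consequently
$$\big\|\mathbb E[\Delta^\perp;K=k]\big\|\le CB_kR^{-1}[\sqrt Z]_k\le CB_k([Z]_k+R^{-2}).$$
Now (7) and (8) complete part 2.

*Step 3: Lower bounds.* Suppose $n\le R$, so that $R\ge1$. On $K=1$ we have $b=s\sqrt{1-s^2}\,\omega$, and therefore
$$\mathbb E\langle\Delta,\xi\rangle^2\ge cB_1R\int_{|s|\le1/(2R)}s^2\langle\omega,\xi\rangle^2\,d\sigma\ge ca.$$
This is part 3. With (6) it also gives $\mathbb EZ\ge ca^\circ$.

If $n\ge d$, consider only the first $n'=\min\{n,d+\lceil R\rceil\}$ triples. Since $n'p\le C$,
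$$\mathbb EZ\ge\mathbb P[K\ge d]\ge\binom{n'}dp^d(1-p)^{n'}\ge c\lambda^d.$$
As $a\le a^\circ+C\lambda^d$, part 4 follows in this case. If $n<d$, then $g\le CR^{-3}$, and the first triple alone gives $\mathbb EZ\ge\int s^2m\,d\sigma\ge cR^{-3}$. ∎

### C.3 Summing Over Rounds

Restore the time index, and let $w_t=n_t^{-2}(t+1)^{-3/d}$.

**Lemma C.4.** *For all $t_0\ge0$ and $T\ge1$,*
$$\mathbb E_{t_0}\sum_{t\ge t_0}\varepsilon_t\le Cn_0^{-1/d},\qquad\mathbb E_{t_0}\sum_{t\ge t_0}(a_t-a_t^\circ)\le C,\qquad\mathbb E\sum_{t<T}a_t^\circ\le CW_T.$$

*Proof.* By (6) and Lemma C.3, $g_tR_t^q\le C_q\mathbb E_t|R_{t+1}^q-R_t^q|$ for $q\ne0$. The norm is nondecreasing and grows by a factor of at most $1+\eta$ per round. Telescoping gives, for $q,r>0$,
$$\mathbb E_{t_0}\sum_{t\ge t_0}g_tR_t^{-q}\,\mathbb I\{R_t\ge r\}\le C_qr^{-q},\qquad\mathbb E_{t_0}\sum_{t\ge t_0}g_tR_t^{q}\,\mathbb I\{R_t<r\}\le C_qr^{q}.\tag{9}$$
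The first claim follows by taking $r=n_0$ and using $\varepsilon_t\le g_t\min\{R_t^{-1/d},R_t^{1-1/d}/n_0\}$. The second follows from $a_t-a_t^\circ\le g_tR_t^{-2}$ with $r=R_0$.

For the third, take a block $J=\{t:L\le t+1<2L\}$ with $L=2^j\le T$. Put $N=n_{L-1}$ and $r=NL^{1/d}$. Since $a_t\le(g_tR_t^{-2d})^{1/d}$, Hölder's inequality and (9) give
$$\mathbb E\sum_{t\in J}a_t^\circ\,\mathbb I\{R_t\ge r\}\le CL^{1-1/d}r^{-2}=CLw_{L-1}.$$
When $n_t\le R_t$, we have $a_t=\lambda_t^dR_t^{d-3}n_t^{1-d}$. Thus (9) also gives
$$\mathbb E\sum_{t\in J}a_t^\circ\,\mathbb I\{R_t<r\}\le CN^{1-d}r^{d-3}=CLw_{L-1}.$$
Finally, $(w_t)$ is nonincreasing, so $\sum_{2^j\le T}2^jw_{2^j-1}\le2W_T$. ∎

The next lemma gives the converse bound on $A_T=\sum_{t<T}a_t$.

**Lemma C.5.** *For $L>0$, we have $\mathbb P[A_T\le L]\le Ce^{CL}W_T^{-d/3}$. In particular, $W_\infty=\infty$ implies $A_\infty=\infty$ almost surely.*

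*Proof.* By (6) and Lemma C.3, there is a constant $C_1$ such that
$$\mathbb E_tR_{t+1}^d\le R_t^d(1+C_1g_t)\le e^{C_1a_t}R_t^d+C_1n_t^d.$$
Put $r_t=n_t(t+1)^{1/d}$. Since $A_{t+1}$ is determined before round $t$, induction gives
$$\mathbb E\big[R_t^de^{-C_1A_t}\big]\le R_0^d+C_1\sum_{s<t}n_s^d\le Cr_t^d.$$

Let $X_t=\max\{1,R_t/r_t\}$ and $\mathcal E=\{A_T\le L\}$. Then $\mathbb E[X_t^d;\mathcal E]\le Ce^{C_1L}$ for $t<T$. Hölder's inequality yields
$$\mathbb E[X_t^{-3};\mathcal E]\ge\mathbb P[\mathcal E]^{1+3/d}\,(Ce^{C_1L})^{-3/d}.$$
Also $r_tX_t\ge\max\{R_t,n_t\}$, so $a_t\ge n_t(r_tX_t)^{-3}=w_tX_t^{-3}$. Summing over $t<T$,
$$L\,\mathbb P[\mathcal E]\ge\mathbb E[A_T;\mathcal E]\ge W_T\,\mathbb P[\mathcal E]^{1+3/d}(Ce^{C_1L})^{-3/d}.$$
Rearranging, and absorbing $L^{d/3}$ into the exponential, proves the lemma. ∎

### C.4 Growth of Confidence

Since $g_t\ge cR_t^{-3}$, we have $\mathbb E_tR_{t+1}^{-1}\le R_t^{-1}-cR_t^{-4}$. By Jensen's inequality, $\delta_t=\mathbb ER_t^{-1}$ satisfies $0<\delta_{t+1}\le\delta_t(1-c\delta_t^3)$. Hence $\delta_{t+1}^{-3}\ge\delta_t^{-3}+3c$, and
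$$\mathbb ER_T^{-1}\le CT^{-1/3}.\tag{10}$$
As $R_t$ is nondecreasing, it tends to infinity almost surely. By (2) and Lemma C.1, $\kappa_t-1\asymp1/R_t$. This proves part 1 of Theorem 5.3.

### C.5 The Convergent Case

Each normalized feature difference has a bounded density on $\mathbb S$. For any $u\in\mathbb S$ and $r\ge0$, it follows that
$$\mathbb P_{x\sim\mu}\big[\,|\langle u,\varphi_y-\varphi_{y'}\rangle|\le r\|\varphi_y-\varphi_{y'}\|\text{ for some }y\ne y'\,\big]\le Cr.\tag{11}$$
Outside this event, all directions within distance $r$ of $u$ rank the responses in the same strict order.

Write $u_t-u_0=M_t+\sum_{s<t}\mathbb E_s\Delta_s$, where $M$ is a martingale. Lemmas C.3 and C.4 give
$$\mathbb E\|M_T\|^2+\mathbb E\sum_{t<T}\|\mathbb E_t\Delta_t\|\le C(W_T+n_0^{-1/d}).$$
If $W_\infty<\infty$, both parts converge almost surely, and so does $u_t$. Applying (11) at the limit and letting $r\downarrow0$ proves part 2 of Theorem 5.3.

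Since $\|u_t-u_0\|\le2$, we also have
$$\|u_t-u_0\|^2\le2\|M_t\|^2+4\sum_{s<t}\|\mathbb E_s\Delta_s\|.$$
Doob's inequality gives $\mathbb E\max_{t\le T}\|u_t-u_0\|^2\le C(W_T+n_0^{-1/d})$. Applying (11) at $u_0$ proves (3).

### C.6 The Divergent Case

**Lemma C.6.** *Let $U\subset\mathbb S$ be nonempty and open, and let $\tau$ be the first $t\ge t_0$ with $u_t\in U$. Then $\mathbb E_{t_0}\sum_{t_0\le t<\tau}a_t\le C_U$.*

*Proof.* Choose a smooth function $f$ on $\mathbb S$ with no critical point in the compact set $\mathbb S\setminus U$. For example, take one coordinate of the stereographic projection from a point of $U$, cut off near that point. Extend $f$ to a smooth compactly supported function on $\mathbb R^d$ whose radial derivative vanishes on $\mathbb S$.

Put $\Psi=e^{\Lambda f}$ with $\Lambda>0$. Then
$$\nabla\Psi=\Lambda\Psi\nabla f,\qquad\nabla^2\Psi=\Psi\big(\Lambda^2\nabla f\nabla f^\top+\Lambda\nabla^2f\big).$$
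For $u_t\notin U$, Taylor's formula and parts 2 and 3 of Lemma C.3 give
$$\mathbb E_t[\Psi(u_{t+1})-\Psi(u_t)]\ge\Psi(u_t)(c_U\Lambda^2-C_U\Lambda)\,a_t^\circ-C_{U,\Lambda}\,\varepsilon_t.$$
Fix $\Lambda$ so that $c_U\Lambda^2>C_U\Lambda$. The function $\Psi$ is bounded above and bounded away from zero. Sum the inequality over $t_0\le t<\min\{\tau,T\}$ and let $T\to\infty$. The first two bounds of Lemma C.4 then give the claim. ∎

Suppose $W_\infty=\infty$. By Lemma C.5, every tail of $\sum_ta_t$ is infinite almost surely. Lemma C.6 then forces $\tau<\infty$ almost surely. Taking all $t_0$ and all $U$ in a countable base shows that every unit vector is a limit point of $(u_t)$.

If $\varphi(x,y)$ is a vertex, some direction $u$ ranks $y$ strictly first. Along a subsequence with $u_t\to u$, we have $\pi_t(y\mid x)\to1$ because $R_t\to\infty$. Every configuration has at least two vertices, so no answer settles. This completes the proof of Theorem 5.3.

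For (4), take $t_0=0$. Lemma C.6 is uniform in the starting time, so it also applies at stopping times. By Markov's inequality, from any stopping time up to $\tau$, the sum $A_t$ gains more than $2C_U$ before $\tau$ with conditional probability at most $1/2$. Each increment is at most $R_0^{-2}$. Iterating gives
$$\mathbb P\big[A_\tau>j(2C_U+R_0^{-2})\big]\le2^{-j},\qquad j=0,1,\dots$$
Together with Lemma C.5,
$$\mathbb P[\tau>T]\le\mathbb P[A_\tau>L]+\mathbb P[A_T\le L]\le2e^{-c_UL}+Ce^{CL}W_T^{-d/3}.$$
For $W_T>1$, choose $L=C^{-1}\log W_T$ and use $d\ge4$. For $W_T\le1$, the bound (4) is trivial. This completes the proof of Theorem 5.4. ∎

### C.7 Proof of Corollary 5.7

For polynomial schedules, $W_\infty<\infty$ exactly when $2q+3/d>1$. For constant schedules, $W_T\asymp(T/T_n)^{1-3/d}$, so the case $T/T_n\to0$ follows from (3).

For the other case, let $U$ be a small neighborhood of $-u_0$. By (11), it can be chosen so that every direction in $U$ reverses the initial ranking on $99\%$ of prompts. Now apply (4). ∎

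## D Proof of Theorem 4.1: Cycling Under a Uniform Margin

We construct a rotating sequence of parameters and show that training follows it with high probability. For integer $j$, put $e_j=(\cos\frac{j\pi}3,\sin\frac{j\pi}3)$. Since $e_{j+3}=-e_j$, the line spanned by $e_j$ corresponds to the prompt $x_{j\bmod3}$.

**Step 1: A Rotating Orbit.** The ratio $\tan(\pi/3+\vartheta)/\tan\vartheta$ tends to infinity as $\vartheta\downarrow0$. At $\vartheta=\pi/12$ it equals $(2+\sqrt3)^2<14\le1+\beta^{-1}$. We can therefore fix $\vartheta\in(0,\pi/12)$ with
$$\tan(\pi/3+\vartheta)=(1+\beta^{-1})\tan\vartheta.$$
Put $\Lambda=\sin(\pi/3+\vartheta)/\sin\vartheta>3$. Let $\theta^{(k)}$ have norm $\Lambda^kR_0$ and polar angle $k\pi/3-\vartheta$, and start from $\theta_0=\theta^{(0)}$.

Suppose that $\theta_t=\theta^{(k)}$ and that $P_t$ projects onto $e_{k+1}$. The update multiplies the component along $e_{k+1}$ by $1+\beta^{-1}$ and keeps the orthogonal component. By the choice of $\vartheta$, the result is $\theta^{(k+1)}$.

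At $\theta^{(k)}$, the absolute logit gaps along $e_k,e_{k+1},e_{k+2}$ are $\Lambda^kR_0$ times
$$\cos\vartheta,\qquad\cos(\pi/3+\vartheta),\qquad\cos(\pi/3-\vartheta).$$
The second gap is the smallest. Call it $\gamma_k=\Lambda^k\gamma_0$. The other two are at least $(1+2\epsilon)\gamma_k$, for some $\epsilon>0$ depending only on $\beta$.

**Step 2: The Least Confident Prompt Supplies the Data.** For a prompt with gap $\gamma'$, the probability that a triple comes from that prompt and is informative lies in $[\frac16e^{-\gamma'},\frac23e^{-\gamma'}]$.

For each $k$, prepare an independent infinite stream of triples from $\pi_{\theta^{(k)}}$, to be used while the parameter equals $\theta^{(k)}$. Put $N_k=\lceil e^{(1+\epsilon)\gamma_k}\rceil$. Let $\mathcal E_k$ be the event that:

- the first $N_k$ triples include an informative one; and
- all informative triples among the first $3N_k$ come from the prompt with the smallest gap.

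Then
$$\mathbb P[\mathcal E_k^c]\le\exp(-e^{\epsilon\gamma_k}/6)+8e^{-\epsilon\gamma_k}.$$
Choose $R_0$ so large that these bounds sum to at most $\rho$, and that $\gamma_0\ge\gamma$, $N_0\ge n_0$ and $N_{k+1}\ge4N_k$ for all $k$.

**Step 3: Induction.** Work on $\bigcap_k\mathcal E_k$. Suppose training reaches $\theta^{(k)}$, and that its first batch there has size at most $N_k$. This holds for $k=0$.

The parameter stays fixed until a batch contains an informative triple. Fewer than $N_k$ triples of the stream precede that batch. The batch is either the first one or at most twice its predecessor, so its size is at most $2N_k$. It therefore lies within the first $3N_k$ triples, and the update leads to $\theta^{(k+1)}$. The next batch has size at most $4N_k\le N_{k+1}$, which closes the induction.

Training thus visits every $\theta^{(k)}$ in order and no other parameter. At $\theta^{(k)}$ the margin is $\gamma_k\ge\gamma$, and the condition number is at most $1+e^{-\gamma_k}$. Finally, $\theta^{(k+3)}$ is a negative multiple of $\theta^{(k)}$, so every answer changes infinitely often. ∎

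## E Proof of Theorem 6.2: The Forgetting Exponent

In this section, constants may also depend on $n$. We determine the growth of the norm, and then express the loss of memory in terms of that growth.

### E.1 Growth of the Norm

For fixed $n$, we have $g\asymp R^{-3}$ and $\varepsilon+\lambda^d\le CR^{-3-1/d}$. Lemma C.3 gives
$$\mathbb EZ\asymp R^{-3},\qquad\mathbb EZ^2\le CR^{-3-1/d},\tag{12}$$
and also
$$\mathbb EZ=n(1-p)^{n-1}\int s^2m\,d\sigma+O(R^{-3-1/d}).$$
Substitute $z=Rs$ and apply Lemma C.1 with dominated convergence. This shows that $R^3\mathbb EZ$ has a limit as $R\to\infty$, which is positive by (12).

Let $Y_t=R_{t+1}^3-R_t^3=R_t^3\big(\frac32\zeta Z_t+O(Z_t^2)\big)$. Then $\mathbb E_tY_t$ is bounded and converges almost surely to a constant $V>0$. In particular $\mathbb ER_t^3\le C(t+1)$. By (12) and Jensen's inequality,
$$\mathbb EY_t^2\le C\,\mathbb ER_t^{3-1/d}\le C(t+1)^{1-1/(3d)}.$$
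Thus $\sum_t(t+1)^{-2}\mathbb EY_t^2<\infty$, and the martingale strong law gives $R_T^3/T\to V$ almost surely. Since $\kappa_T-1\asymp1/R_T$, part 1 follows.

### E.2 Control of the Second-Order Terms

**Lemma E.1.** *The sum $S=\sum_{t\ge0}Z_t^2$ satisfies $\mathbb Ee^{\Lambda S}<\infty$ for every $\Lambda>0$.*

*Proof.* Put $D_t=R_t^{-1/d}-R_{t+1}^{-1/d}$. By (6) and (12), $\mathbb E_tZ_t^2\le C\,\mathbb E_tD_t$. Choose $M$ such that $e^\Lambda\mathbb E_tZ_t^2\le\frac M2\mathbb E_tD_t$ for all $t$, and let $t_*$ be the first time that $R_t\ge M^d$. Then $\sum_{t\ge t_*}MD_t\le1$.

We have $\alpha\alpha'\le\alpha+\alpha'-1$ whenever $\alpha\ge1\ge\alpha'$. For $t\ge t_*$, this gives
$$\mathbb E_te^{\Lambda Z_t^2-MD_t}\le1+e^\Lambda\mathbb E_tZ_t^2-\tfrac M2\mathbb E_tD_t\le1.$$
The running product of these exponentials is a supermartingale, so $\mathbb E\exp(\Lambda\sum_{t\ge t_*}Z_t^2)\le e$. By (5), the remaining sum $\sum_{t<t_*}Z_t^2$ is at most $C\log(R_{t_*}/R_0)$, which is bounded by a deterministic constant. ∎

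### E.3 Harmonic Expansion of the Agreement

Let $G_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S$, normalized by $G_j(1)=1$. We use the following classical facts (Atkinson and Han, 2012, Chapter 2; Schoenberg, 1942).

- The functions $G_j(\langle\cdot,u\rangle)$ are orthogonal under $\sigma$. Moreover $G_0=1$, $G_1(s)=s$, $|G_j|\le1$ on $[-1,1]$, and $G_j'(1)=j(j+d-2)/(d-1)$.
- The average of $G_j(\langle u',u_0\rangle)$ over unit vectors $u'$ at angle $\psi$ from $u$ is $G_j(\cos\psi)\,G_j(\langle u,u_0\rangle)$.
- $G_j(\cos\psi)=\mathbb E(\cos\psi+i\xi\sin\psi)^j$, where $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$.
- A continuous positive semidefinite kernel $F(\langle u,u'\rangle)$ on $\mathbb S$ has an expansion $F=\sum_jc_jG_j$ with $c_j\ge0$ and $\sum_jc_j=F(1)$.

Since $\mathbb E\xi^2=1/(d-1)\le1/3$, the third fact gives, for all $j\ge2$,
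$$|G_j(\cos\psi)|\le\mathbb E\big[1-(1-\xi^2)\sin^2\psi\big]\le1-\tfrac23\sin^2\psi.\tag{13}$$

Let $\mathcal C_y(x)\subset\mathbb S$ be the set of directions that rank $y$ strictly first. The agreement between two directions is
$$F(\langle u,u'\rangle)=\mathbb E_x\sum_y\mathbb I\{u\in\mathcal C_y(x)\}\,\mathbb I\{u'\in\mathcal C_y(x)\}.$$
It depends only on $\langle u,u'\rangle$ by isotropy. It is positive semidefinite by its form, and (11) shows that it is continuous with $F(1)=1$. Its coefficient $c_0$ is the chance level, and
$$c_1=d\,\mathbb E_x\sum_y\Big\|\int_{\mathcal C_y(x)}u\,d\sigma(u)\Big\|^2>0.$$
The inequality holds because each $\mathcal C_y(x)$ lies in an open hemisphere and at least one has positive measure.

By isotropy, the conditional law of $Z_t$ depends only on $R_t$. Given the past and $Z_t$, the direction of the step is uniform in $u_t^\perp$. We may therefore generate the whole sequence $(Z_t)$ first and the step directions afterwards. By (5), the angle $\psi_t$ between $u_t$ and $u_{t+1}$ is determined by
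$$\cos\psi_t=\frac{1+\eta Z_t}{\sqrt{1+\zeta Z_t}}.$$
The second fact now yields, for $T'<T$,
$$\mathrm{Agr}(T',T)=\sum_{j\ge0}c_j\,\mathbb E\prod_{T'\le t<T}G_j(\cos\psi_t).\tag{14}$$

### E.4 Conclusion of the Proof

Put $\alpha=\eta^2/\zeta=1/(1+2\beta)<1$. Uniformly for $Z_t\in[0,1]$, we have $\log(R_{t+1}/R_t)=\frac\zeta2Z_t+O(Z_t^2)$ and $\log\cos\psi_t=-\frac{\eta^2}2Z_t+O(Z_t^2)$. Hence
$$\log\cos\psi_t=-\alpha\log\frac{R_{t+1}}{R_t}+O(Z_t^2),\qquad\sin^2\psi_t=2\alpha\log\frac{R_{t+1}}{R_t}+O(Z_t^2).\tag{15}$$

**The first harmonic.** By (15),
$$\prod_{t<T}\cos\psi_t=(R_0/R_T)^\alpha e^{\Xi_T},$$
where $|\Xi_T|\le CS$ and $\Xi_T$ converges almost surely to a finite limit $\Xi_\infty$. By (10), Lemma E.1 and Hölder's inequality, the variables $(T^{1/3}/R_T)^\alpha e^{CS}$ are bounded in $L^q$ for $1<q<1/\alpha$. They are therefore uniformly integrable, and
$$T^{\alpha/3}\,\mathbb E\prod_{t<T}\cos\psi_t\ \longrightarrow\ R_0^\alpha V^{-\alpha/3}\,\mathbb Ee^{\Xi_\infty}\in(0,\infty).$$

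**The higher harmonics.** Take $T'=0$ in (14). By (13) and (15), the terms with $j\ge2$ have total absolute value at most
$$\mathbb E\big[(R_0/R_T)^{4\alpha/3}e^{CS}\big].$$
This is $o(T^{-\alpha/3})$, by the same uniform integrability and because $R_T\to\infty$. Since $c_1>0$ and $\alpha/3=1/(3+6\beta)$, part 2 follows.

**Two-time agreement.** For fixed $j$, (15) gives
$$G_j(\cos\psi_t)=1-\alpha G_j'(1)\log\frac{R_{t+1}}{R_t}+O_j(Z_t^2).$$
Almost surely, $\sum_{t\ge T}Z_t^2\to0$ and $R_{\lceil rT\rceil}/R_T\to r^{1/3}$. The product over $T\le t<\lceil rT\rceil$ therefore tends to $r^{-\alpha G_j'(1)/3}$. Dominated convergence in (14) proves part 3, and the limit is below $1$ because $c_1>0$. ∎
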